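# The price of dominating isotonic regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The coordinates of a normal mean vector $\theta$ are known to be non-decreasing, the variance is known, and $r(\theta)$ is the risk of isotonic regression. It is shown that every estimator has a companion whose risk is below $r$ throughout the cone and exceeds the risk of the given estimator by at most $Ce^{-cr(\theta)}$ wherever the increments of $\theta$ are bounded. The constants depend only on the bound, and each larger increment adds at most a constant. The exponent is of the right order. At a constant mean, every estimator that dominates isotonic regression has mean squared error at least $n^{-1/2-o(1)}$ in its first coordinate. The existence proof, which is not constructive, joins an inequality for Bayes risks to a lower bound on the distance from isotonic regression to any Bayes estimator.

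*Keywords:* Bayes risk; Degrees of freedom; Haar basis; Monotone regression; Spiking; Stein's Identity

## 1. Introduction

Suppose that $y=\theta+z$ is observed, where $z$ is standard normal in $\mathbb R^n$, $n\ge3$, and $\theta$ lies in $\Omega=\{\omega:\omega_1\le\cdots\le\omega_n\}$. The maximum likelihood estimator $\tilde\theta$ is the isotonic regression of $y$. Write $R(T,\theta)=E_\theta\|T-\theta\|^2$ and $r(\theta)=R(\tilde\theta,\theta)$, and say that $T$ *dominates* $\tilde\theta$ if $R(T,\cdot)\le r$ on $\Omega$.

Isotonic regression has spikes at the endpoints and near jumps of $\theta$, and it can be improved by grouping, by penalization, or by limiting the number of steps (Wright, 1982; Wu et al., 2001; Gao et al., 2020). These methods are supported by limit theorems and risk bounds, which leave open that they do harm at some $\theta$. Amirdjanova and Woodroofe (2004) obtained domination by shrinking $\tilde\theta$ towards a target with one spike flattened. Their targets are of a special kind, formed by deleting a prescribed set of jumps from $\tilde\theta$. How much of the performance of an arbitrary estimator must be given up in order to dominate $\tilde\theta$?

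For means with bounded increments, the answer is an exponentially small amount. Given any estimator $T$, there is a $\hat\theta$ that strictly dominates $\tilde\theta$ on all of $\Omega$ and satisfies
$$R(\hat\theta,\theta)\le R(T,\theta)+C_M\min\{e^{-c_Mr(\theta)},\,n^{-c_M}\}$$
whenever the increments of $\theta$ are at most $M$. Nothing is required of $T$ beyond measurability, and the sample is not split. The exponent cannot be improved beyond $(\frac12+o(1))r(\theta)$. One consequence of the full result is an estimator that dominates $\tilde\theta$ and adaptively attains the minimax rate $k\log\log(16n/k)$ for sequences with $k\ge2$ steps. A consequence of the lower bound is that domination rules out the rate $n^{-2/3}$ which grouping achieves at an endpoint.

Section 2 collects facts about $\tilde\theta$, Section 3 compares it with Bayes estimators, and Section 4 contains the theorems. Earlier dominating estimators for cones are due to Sengupta and Sen (1991). For unrestricted means, the problem of doing well somewhere subject to a global risk bound goes back to Hodges and Lehmann (1952); see also Bickel (1983) and George (1986). Bellec and Zhang (2021) select among Lipschitz estimators by unbiased risk estimation, and Trippe et al. (2022) control the probability of wrongly abandoning a default estimator. Neither method guarantees domination. That a non-smooth estimator such as $\max(y_1,0)$ is not generalized Bayes, and so can be improved, is classical (Sacks, 1963; Shao and Strawderman, 1996). Section 3 makes this idea quantitative at all scales.

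## 2. Preliminaries

Below, $c$ and $C$ are positive absolute constants that may change from line to line, and subscripts show any dependence on parameters. The standard normal density and distribution function are $\varphi$ and $\Phi$. For $M\ge1$, let $N_M=N_M(\theta)$ count the $j<n$ with $\theta_{j+1}-\theta_j>M$.

Write $\bar y_{a,b}$ for the average of $y_a,\dots,y_b$. Then (Robertson et al., 1988)
$$\tilde\theta_i=\max_{a\le i}\min_{b\ge i}\bar y_{a,b}=\min_{b\ge i}\max_{a\le i}\bar y_{a,b},\tag{1}$$
and
$$\tilde\theta_k<\tilde\theta_{k+1}\ \text{ implies }\ \bar y_{a,k}<\bar y_{k+1,b}\ \text{ for all }a\le k<b.\tag{2}$$
The map $y\mapsto\tilde\theta$ is 1-Lipschitz. Its derivative is almost everywhere an orthogonal projection, whose rank $D=\operatorname{div}\tilde\theta$ is the number of distinct fitted values (Meyer and Woodroofe, 2000). Put
$$Q=\langle z,\tilde\theta-\theta\rangle\quad\text{and}\quad\xi=Q-D.$$
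Since $\tilde\theta$ is a projection onto a convex set containing $\theta$, we have $\|\tilde\theta-\theta\|^2\le Q$. Stein's (1981) Identity gives $E_\theta\xi=0$.

Set $\theta_i=-\infty$ for $i<1$ and $\theta_i=+\infty$ for $i>n$. Let $h_i$ be the least integer $h\ge1$ for which $\theta_{i+h}-\theta_{i-h}>h^{-1/2}$, and let
$$W=W(\theta)=\sum_{i=1}^n\frac1{h_i}.$$
Directly from the definition,
$$h_i\le\min(i,n+1-i),\qquad |h_i-h_j|\le|i-j|,\qquad \theta_{i+h_i-1}-\theta_{i-h_i+1}\le(2/h_i)^{1/2}.\tag{3}$$
In particular, $1\le\log n\le W\le n$. Risk bounds in terms of such local scales go back to Zhang (2002), and Shang (2026) uses one-sided versions to find the order of $r(\theta)$ at each $\theta$.

**Lemma 1.** *For all $\theta\in\Omega$, $r(\theta)\le E_\theta D\le CW$.*

**Proof.** The first inequality holds because $E_\theta Q=E_\theta D$. By (1),
$$\tilde\theta_i\le\theta_{i+h_i-1}+\max_{a\le i}\bar z_{a,i+h_i-1}.$$
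Doob's inequality for reverse martingales bounds the second moment of the maximum by $4/h_i$. Together with (3) and the symmetric lower bound, this gives $E_\theta(\tilde\theta_i-\theta_i)^2\le24/h_i$.

Let $a_j=E_\theta(z_j\tilde\theta_j)=E_\theta(\partial\tilde\theta_j/\partial y_j)\ge0$ and $V_i=\{j:|j-i|\le h_i/2\}$. Since $\tilde\theta$ is monotone, summation by parts bounds $\sum_{j\in V_i}z_j(\tilde\theta_j-\theta_i)$ by three times the product of two factors: the largest absolute partial sum of $z$ in $V_i$, and the larger value of $|\tilde\theta_j-\theta_i|$ at the two ends of $V_i$. Their second moments are at most $Ch_i$ and $C/h_i$. Hence $\sum_{j\in V_i}a_j\le C$.

Divide by $h_i$ and sum over $i$. By (3), a given $j$ belongs to $V_i$ whenever $|i-j|\le h_j/3$. There are at least $h_j/3$ such $i$, and each has $h_i\le4h_j/3$. So $\frac14\sum_ja_j\le CW$. □

**Lemma 2.** *For all $\theta\in\Omega$ and $0<\varepsilon\le1$, $P_\theta\{\xi>\varepsilon W\}\le2e^{-c\varepsilon^2W}$ and $E_\theta\xi_+^4\le CW^4$.*

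**Proof.** Let $H=\|z\|^2-\|y-\tilde\theta\|^2=2Q-\|\tilde\theta-\theta\|^2$. Then $Q\le H\le2Q$ and $\nabla H=2(\tilde\theta-\theta)$. So $\sqrt{1+H}$ is a 1-Lipschitz function of $z$, with mean at most $C\sqrt W$ by Lemma 1. Gaussian concentration gives $E_\theta Q^4\le CW^4$, which proves the second assertion. It also gives $P_\theta\{Q>BW\}\le e^{-W}$ for an absolute $B\ge1$.

For $0<\tau\le\frac12$, the map $z\mapsto z-\tau(\tilde\theta-\theta)$ is a bi-Lipschitz bijection of $\mathbb R^n$ with Jacobian $(1-\tau)^D$. Changing variables in the normal density,
$$E_\theta\Big[(1-\tau)^D\exp\big\{\tau Q-\tfrac12\tau^2\|\tilde\theta-\theta\|^2\big\}\Big]=1.$$
Now $\log(1-\tau)\ge-\tau-\tau^2$, and $D<Q$ when $\xi>0$. Therefore
$$P_\theta\{\xi>\varepsilon W,\ Q\le BW\}\le\exp(-\tau\varepsilon W+2\tau^2BW).$$
Take $\tau=\varepsilon/(4B)$. □

## 3. The distance to a Bayes estimator

For a non-zero, finitely supported measure $\pi$ on $\Omega$, the Bayes estimator is
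$$\mu_\pi(y)=\nabla\log\int e^{\langle\omega,y\rangle-\|\omega\|^2/2}\,\pi(d\omega).\tag{4}$$
This section bounds $E_\theta\|\mu_\pi-\tilde\theta\|^2$ from below. It is essential that no relation between $\theta$ and $\pi$ is assumed.

Let $u_{t,s}$ be the unit vector that equals $-(2s)^{-1/2}$ on $(t-s,t]$, equals $(2s)^{-1/2}$ on $(t,t+s]$, and vanishes elsewhere. Let $\mathcal U$ consist of all $u_{t,1}$ with $1\le t<n$, together with the Haar vectors, for which $s$ is a power of two, $t$ is an odd multiple of $s$, and $t+s\le n$. Then $\mathcal U$ is a union of two orthonormal sets, and $\langle u,\omega\rangle\ge0$ for $u\in\mathcal U$ and $\omega\in\Omega$.

Given $u\in\mathcal U$, write $y^\perp=y-\langle u,y\rangle u$ and
$$f_u(x)=\langle u,\tilde\theta(y^\perp+xu)\rangle,\qquad x\in\mathbb R.$$
This function is non-negative, non-decreasing and 1-Lipschitz. For integers $K\ge1$, let
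$$A_{u,K}=\{f_u(0)=0,\ f_u(K)\ge1/K\},$$
an event determined by $y^\perp$. Let $Z_K$ be the number of $u\in\mathcal U$ for which $A_{u,K}$ occurs and $\langle u,y\rangle\le-1$.

**Lemma 3.** *There is a $\kappa_K>0$, depending only on $K$, for which $E_\theta\|\mu_\pi-\tilde\theta\|^2\ge\kappa_KE_\theta Z_K$ for all $\pi$ and all $\theta\in\Omega$.*

**Proof.** Fix $y^\perp$ in $A_{u,K}$. By (4), $\langle u,\mu_\pi(y^\perp+xu)\rangle=(\log L)'(x)$, where $L(x)=\sum_l\alpha_le^{\beta_lx}$, $\alpha_l>0$, and $L(0)=1$. Put
$$L^*(x)=\exp\int_0^xf_u\qquad\text{and}\qquad\varepsilon=\int_{-1}^{K+1}|(\log L)'-f_u|.$$
If $\varepsilon\le1$, then $|L-L^*|\le C_K\varepsilon$ on $[-1,K+1]$. Consider the second difference
$$d(x)=L(x+1)-2L(x+\tfrac12)+L(x)=\sum_l\alpha_l(e^{\beta_l/2}-1)^2e^{\beta_lx}.$$
Since $L^*=1$ on $[-1,0]$, we have $d(-1)\le C_K\varepsilon$. Also $d(K)\le C_K$. So Hölder's inequality gives $d(x)\le C_K\varepsilon^{1/(2K+2)}$ for $-1\le x\le K-\frac12$. On the other hand, the sum of $d(x)$ over $x=-1,-\frac12,\dots,K-\frac12$ is
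$$[L(K+\tfrac12)-L(K)]-[L(-\tfrac12)-L(-1)]\ge\frac1{2K}-C_K\varepsilon.$$
Thus $\varepsilon\ge c_K$, and the integral of $[(\log L)'-f_u]^2$ over $[-1,K+1]$ is also at least $c_K$.

Now $\langle u,y\rangle$ is independent of $y^\perp$ and has mean $\vartheta=\langle u,\theta\rangle\ge0$. On $[-1,K+1]$ its density is at least $c_K\varphi(\vartheta+1)\ge c_K\Phi(-\vartheta-1)$. So
$$E_\theta\langle u,\mu_\pi-\tilde\theta\rangle^2\ge c_KP_\theta\big(A_{u,K}\cap\{\langle u,y\rangle\le-1\}\big).$$
Sum over $u$, and apply Bessel's inequality to each of the two orthonormal sets. □

To show that $Z_K$ is large, fix $\theta$ and attach a vector $u(i)=u_{t,s}\in\mathcal U$ to each index $i$. If $h_i<16$, take $s=1$ and $t=\min(i,n-1)$. Otherwise, let $s\ge2$ be the power of two with $h_i/16<s\le h_i/8$, and let $t$ be the odd multiple of $s$ with $t-s<i\le t+s$. In both cases $h_i<16s$ and $|i-t|\le s$, so that
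$$\theta_{t+17s}-\theta_{t-17s}>\frac1{4\sqrt s}.\tag{5}$$
When $s\ge2$, the interval $(t-3s,t+3s]$ lies within distance $h_i/2$ of $i$. By (3) it is contained in $[1,n]$, and $\theta$ varies by at most $1/(2\sqrt s)$ on it. In particular, $\langle u,\theta\rangle\le1/2$.

Let $S_k^+=z_{t+1}+\cdots+z_{t+k}$, $S_k^-=z_t+\cdots+z_{t+1-k}$, and
$$Y_u=\max_{\pm}\max_{k\ge s/2}\frac{32\,|S_k^\pm|}{K\sqrt s+k/\sqrt s},$$
where only sums within $[1,n]$ are included. A standard normal random walk crosses the line $\alpha+\beta k$, with $\alpha,\beta>0$, with probability at most $e^{-2\alpha\beta}$. Hence $P\{Y_u>v\}\le4e^{-Kv^2/512}$, and
$$EY_u^2\le2048/K.\tag{6}$$

**Lemma 4.** (a) *Suppose that $\theta\in\Omega$ and $u=u_{t,s}$ satisfy (5), and that $K\ge48$. If $\langle u,y\rangle\le0$ and $Y_u\le1$, then $f_u(K)\ge1/K$.*

(b) *For $u=u(i)$, there is an event $F_u$ on which $f_u(0)=0$ and $\langle u,y\rangle\le-1$. It is determined by the $z_j$ with $|j-i|\le\max(1,h_i/2)$, and $P_\theta(F_u)\ge c\,\Phi(-1-\langle u,\theta\rangle)$.*

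**Proof.** (a) The vector $y'=y^\perp+Ku$ is $y$ plus a multiple of $u$ with coefficient at least $K$. For $k\ge s/2$, $u_{t+1}+\cdots+u_{t+k}\ge\sqrt s/3$. So
$$\bar y'_{t+1,t+k}\ge\bar\theta_{t+1,t+k}+\frac{K\sqrt s}{4k}-\frac1{32\sqrt s},$$
and similarly
$$\bar y'_{t+1-k,t}\le\bar\theta_{t+1-k,t}-\frac{K\sqrt s}{4k}+\frac1{32\sqrt s}.$$
The averages of $\theta$ here are respectively at least and at most $\theta_t$. By (5), on one of the two sides they differ from $\theta_t$ by at least $(1-17s/k)/(8\sqrt s)$ for every $k$. Since $K/4\ge17/8$, each right average of $y'$ exceeds each left average by at least $1/(16\sqrt s)$. By (1),
$$\tilde\theta_{t+l}(y')-\tilde\theta_{t+1-l}(y')\ge\frac1{16\sqrt s}\qquad\text{for }s/2\le l\le s.$$
Thus $f_u(K)\ge1/(32\sqrt2)\ge1/K$.

(b) If $s=1$, then $y^\perp_t=y^\perp_{t+1}$ and $f_u(0)=0$ by (2), so take $F_u=\{\langle u,y\rangle\le-1\}$.

If $s\ge2$, require three further events. The sum of $z$ over $(t-3s,t-s]$ is to be at least $12\sqrt s$. The sum over $(t+s,t+3s]$ is to be at most $-12\sqrt s$. Finally, the sum of $z^\perp$ over $(t-s,k]$ is to be at most $4\sqrt s$ in absolute value for every $k\in(t-s,t+s]$. The four events are independent. The first two of the new ones have probability at least $\Phi(-9)$, and the last has probability at least $1/4$ by the inequalities of Kolmogorov and Chebyshev.

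On $(t-3s,t+3s]$ we have $|\theta^\perp_j-\theta_t|\le s^{-1/2}$. So on $F_u$, for every $k\in(t-s,t+s]$, the sum of $y_j^\perp-\theta_t$ is non-negative over $(t-3s,k]$ and non-positive over $(k,t+3s]$. By (2), $\tilde\theta(y^\perp)$ is constant on the support of $u$, and $f_u(0)=0$. □

**Lemma 5.** *There is a measurable function $g:\mathbb R^n\to(0,\infty)$ for which*
$$E_\theta\|\mu_\pi-\tilde\theta\|^2\ge2E_\theta g(y)\tag{7}$$
*for all $\pi$ and all $\theta\in\Omega$. If $M\ge1$ and $N_M\le W/90$, then*
$$P_\theta\{g\le c_MW\}\le2e^{-c_MW}\quad\text{and}\quad E_\theta[\log_+(1/g)]^4\le C_MW^4.\tag{8}$$

**Proof.** Let $g=g_1+g_2$, where
$$g_1=\frac14\sum_{K\ge1}2^{-K}\kappa_KZ_K\quad\text{and}\quad g_2=c_0\sum_{j=1}^{n-2}j^{-2}e^{-(y_{j+2}-y_j)^2/2}.$$
By Lemma 3, the left side of (7) is at least $4E_\theta g_1$.

For $g_2$, let $\Delta=\theta_{i+1}-\theta_i$ be the smallest increment of $\theta$, and let $u=u(i)$. Then $P_\theta(A_{u,K})\ge c$ for a large absolute $K$. When $s\ge2$, this follows from Lemma 4 and (6). When $s=1$, first replace $\theta$ by $\theta^\perp$, which belongs to $\Omega$, satisfies (5), and gives $y^\perp$ the same distribution. Lemma 4(a) then yields the lower bound $\frac12-P\{Y_u>1\}$. It follows that
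$$E_\theta Z_K\ge c\,\Phi(-2-\Delta/\sqrt2)\ge ce^{-2\Delta^2/3}.$$
A normal integral gives $E_\theta g_2\le2c_0e^{-2\Delta^2/3}$. So the left side of (7) is also at least $4E_\theta g_2$ if $c_0$ is a small absolute constant. This proves (7).

For (8), choose a maximal set of indices $i$ whose windows $\{j:|j-i|\le\max(1,h_i/2)\}$ are disjoint. Every $j$ satisfies $|i-j|\le(h_i+h_j)/2+1$ for some chosen $i$. By (3), $h_i/5\le h_j\le5h_i$ and $|i-j|\le4h_i$ for that $i$. Each chosen index therefore accounts for at most $45$ in the sum $W$. Discard those for which $s=1$ and $\theta_{t+1}-\theta_t>M$. There remain $q\ge W/45-N_M\ge W/90$ vectors $u(i)$, with disjoint supports and with $\langle u,\theta\rangle\le M$.

Their events $F_u$ are independent, each of probability at least $p=c\,\Phi(-1-M)$. By Chernoff's bound, at least $pq/2$ of them occur, except with probability $e^{-pq/8}$.

Next, let $Y=(\sum Y_u^2)^{1/2}$, summed over the same $q$ vectors. This is a seminorm in $z$. Extend $z$ by zero, and let $z_j^*$ be the largest average of $|z|$ over intervals containing $j$. If $k\ge s/2$ and $j$ is in the support of $u$, then $|S_k^\pm|/k\le4z_j^*$, so that $Y_u\le128\sqrt s\,z_j^*$. The Hardy–Littlewood maximal inequality now gives
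$$Y^2\le C\|z^*\|^2\le C\|z\|^2.$$
Thus $Y$ has an absolute Lipschitz constant. Choose $K=K_M\ge48$ with $2048/K\le p/16$. Then $EY\le\sqrt{pq}/4$ by (6), and Gaussian concentration gives $P\{Y^2>pq/4\}\le e^{-cpq}$.

Outside the two exceptional events, at most $pq/4$ of the $Y_u$ exceed one, and Lemma 4 shows that $Z_K\ge pq/4$. This proves the first part of (8).

Finally, since $N_M\le n/90$, some $j\le\min(2N_M+1,n-2)$ has $\theta_{j+2}-\theta_j\le2M$. The second part follows from $\log(1/g)\le C+2\log j+(y_{j+2}-y_j)^2/2$. □

## 4. The price of domination

*Upper bound.* Let $\beta(\pi)=\int R(\mu_\pi,\theta)\,\pi(d\theta)$ be the Bayes risk. The following form of Wald's (1950) minimax theorem reduces the problem to a bound on $\beta$.

**Lemma 6.** *Let $B:\Omega\to\mathbb R$ satisfy $\beta(\pi)\le\int B\,d\pi$ for every finitely supported $\pi$. Then some estimator with values in $\Omega$ has risk at most $B$ on $\Omega$.*

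**Proof.** Let $F\subset\Omega$ be finite and contain $0$, and let $\varepsilon>0$. The vectors in $\mathbb R^F$ that bound the risk of some estimator form a convex, upward closed set. This set contains $B+\varepsilon$, since otherwise a separating hyperplane would supply a prior that violates the hypothesis.

So the sets $\{T\in L^2(P_0):R(T,\theta)\le B(\theta)+\varepsilon\}$, for $\theta\in\Omega$ and $\varepsilon>0$, have the finite intersection property. They are convex and, by Fatou's Lemma, closed; hence they are weakly closed. Those with $\theta=0$ are bounded, and so weakly compact. All the sets therefore have a common member. Projecting it onto $\Omega$ does not increase its risk. □

**Theorem 1.** *Let $n\ge3$, and let $T$ be any estimator. There is an estimator $\hat\theta$, with values in $\Omega$, for which $R(\hat\theta,\theta)<r(\theta)$ and*
$$R(\hat\theta,\theta)\le R(T,\theta)+C_M\min\{e^{-c_Mr(\theta)},\,n^{-c_M}\}+CN_M(\theta)\tag{9}$$
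*for all $\theta\in\Omega$ and all $M\ge1$. The last term may be omitted when $N_M(\theta)\le c\,r(\theta)$. None of the constants depends on $n$ or $T$.*

**Proof.** With $g$ as in Lemma 5, let
$$\Psi=2\xi\log(2\xi/g)\,1\{2\xi>g\}.$$
Elementary maximization shows that
$$2\xi\log(1+\lambda)-\lambda g\le\Psi\qquad\text{for all }\lambda\ge0.\tag{10}$$
Lemma 6 will be applied to $B=\min(B_0,B_1)$, where
$$B_0(\theta)=r(\theta)-E_\theta g\quad\text{and}\quad B_1(\theta)=R(T,\theta)+E_\theta\Psi.$$

Given $\pi$, let $\pi_1$ be its restriction to $\{B_1<B_0\}$, and let $\pi_0=\pi-\pi_1$. Since $\mu_\pi$ is the posterior mean,
$$\beta(\pi)=\int\big[r(\theta)-E_\theta\|\tilde\theta-\mu_\pi\|^2\big]\,d\pi.\tag{11}$$
If $\pi_1=0$, then (7) and (11) give $\beta(\pi)\le\int B\,d\pi$. Otherwise, let $m_j(y)$ be the integral of the density of $y$ with respect to $\pi_j$, and put
$$\lambda=m_0/m_1\quad\text{and}\quad\ell=\log(1+\lambda).$$
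By (4), $\nabla\ell=\mu_\pi-\mu_{\pi_1}$, which is bounded. Subtract (11) for $\pi_1$ from (11) for $\pi$, and use (7) under $\pi_0$. This gives
$$\beta(\pi)\le\beta(\pi_1)+\int[r(\theta)-2E_\theta g]\,d\pi_0+\int\big[\|\tilde\theta-\mu_{\pi_1}\|^2-\|\tilde\theta-\mu_\pi\|^2\big]m_1\,dy.\tag{12}$$
The last bracket equals $2\langle\nabla\ell,\tilde\theta-\mu_{\pi_1}\rangle-\|\nabla\ell\|^2$. Moreover,
$$\int\langle\nabla\ell,\tilde\theta-\mu_{\pi_1}\rangle m_1\,dy=\int E_\theta\langle\nabla\ell,\tilde\theta-\theta\rangle\,d\pi_1=\int E_\theta(\xi\ell)\,d\pi_1,$$
by Stein's Identity applied to the vector field $\ell\,(\tilde\theta-\theta)$. So the last term of (12) is at most $2\int E_\theta(\xi\ell)\,d\pi_1$.

One of the two copies of $E_\theta g$ in (12) may be moved from $\pi_0$ to $\pi_1$, because
$$\int E_\theta g\,d\pi_0=\int g\,m_0\,dy=\int E_\theta(\lambda g)\,d\pi_1.$$
Since $\beta(\pi_1)\le\int R(T,\theta)\,d\pi_1$, it follows from (10) that
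$$\beta(\pi)\le\int B_0\,d\pi_0+\int\Big\{R(T,\theta)+E_\theta[2\xi\log(1+\lambda)-\lambda g]\Big\}\,d\pi_1\le\int B\,d\pi.$$
Lemma 6 provides $\hat\theta$ with risk at most $B$. In particular, $R(\hat\theta,\theta)<r(\theta)$, because $g>0$.

It remains to bound $E_\theta\Psi$. Suppose first that $N_M\le W/90$. By Lemma 2 and (8),
$$P_\theta\{2\xi>g\}\le4e^{-c_MW}.$$
The same two results give $E_\theta\Psi^2\le C_MW^4$, since $0\le\Psi\le2\xi_+[2\xi_++\log_+(1/g)]$. By Schwarz' inequality,
$$E_\theta\Psi\le C_Me^{-c_MW}$$
after a change of constants. As $W\ge\log n$ and $W\ge c\,r(\theta)$, this is (9) without its last term. The case includes all $\theta$ with $N_M\le c\,r(\theta)$, by Lemma 1.

If $N_M>W/90$, then $R(\hat\theta,\theta)<r(\theta)\le CW\le90CN_M$, and (9) holds again. □

**Example** (*Step functions*). Let $\Omega_k$ consist of the members of $\Omega$ with at most $k$ distinct values. Put $v_1=1$ and $v_k=k\log\log(16n/k)$ for $k\ge2$. Gao et al. (2020) show that the minimax risk on $\Omega_k$ is of order $v_k$, whereas the maximum of $r$ on $\Omega_k$ is of order $k\log(en/k)$. They also construct an estimator $T$ with
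$$R(T,\theta)\le C\min_{1\le k\le n}\Big\{\inf_{\omega\in\Omega_k}\|\theta-\omega\|^2+v_k\Big\}.\tag{13}$$
For $\omega\in\Omega_k$, we have $N_1(\theta)\le k-1+4\|\theta-\omega\|^2$. Indeed, if $\theta$ has an increment above one where $\omega$ is flat, then the two adjacent squared differences sum to more than $1/2$. So Theorem 1 yields an estimator that satisfies (13), with a larger $C$, at every $\theta\in\Omega$ and strictly dominates isotonic regression.

**Remarks.** (1) On any set of means with increments at most $M$, requiring domination of $\tilde\theta$ on all of $\Omega$ raises the minimax risk by at most $C_Mn^{-c_M}$. The same holds for the Bayes risk of any prior on such a set.

(2) A term of order $N_M$ is needed in (9). Let $T$ round each $y_i$ to the nearest multiple of $10$, so that its risk is below $n/4$ on $10\mathbb Z^n$. Let $\hat\theta$ dominate $\tilde\theta$, so that its risk is at most $n$. Dilate a product $\cos^2$ prior to a cube of side $a$ on which all increments exceed $M$, and let $m$ and $\mu$ be the marginal density and the Bayes estimator.

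The Bayes risk is $n-\int\|\mu-y\|^2m\,dy$ (Brown, 1971). The integral is at most the Fisher information of the prior, which is $O(a^{-2})$ for fixed $n$. Hence $\int\|\hat\theta-y\|^2m\,dy=O(a^{-2})$. On the concentric cube of half the side, $m\ge c_na^{-n}$. That cube contains of order $a^n$ disjoint balls of any fixed radius centered at points of $10\mathbb Z^n$, so $\int\|\hat\theta-y\|^2dy=O(a^{-2})$ over one of them. Taking the radius large, and then $a$ large, gives a center $\theta$ with $R(\hat\theta,\theta)>3n/4$. There $R(\hat\theta,\theta)-R(T,\theta)>N_M(\theta)/2$.

(3) Theorem 1 asserts existence only. No formula for $\hat\theta$ is obtained, and the values of $c_M$ that come from the proof are very small.

*Lower bound.* The exponential term in (9) is needed at every $\theta$, and it cannot be kept away from the endpoint. The argument is a two-point comparison in the manner of Brown and Low (1996). It uses Lee's (1981) inequality, $E_\theta(\tilde\theta_i-\theta_i)^2\le1$ for all $i$ and all $\theta\in\Omega$.

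**Theorem 2.** *Let $\hat\theta$ dominate $\tilde\theta$, let $\theta\in\Omega$, and put $\rho=\sqrt{r(\theta)}$. Then*
$$E_\theta(\hat\theta_1-\theta_1)^2\ge P_\theta\{|\hat\theta_1-\theta_1|\ge1\}\ge\Phi\Big(-\rho-4-\sqrt{2\log(\rho+3)}\Big).$$
*The right side is $\exp\{-(\frac12+o(1))r(\theta)\}$ as $r(\theta)\to\infty$.*

**Proof.** Obtain $\theta'\in\Omega$ by lowering the first coordinate of $\theta$ by $\rho+4$. Let $\check\theta=(\check\theta_2,\dots,\check\theta_n)$ be the isotonic regression of $y_2,\dots,y_n$. Whenever $y_1\le\check\theta_2$, we have $\tilde\theta=(y_1,\check\theta)$. So lowering $y_1$ by any amount moves the last $n-1$ coordinates of $\tilde\theta$ a distance of at most
$$(y_1-\check\theta_2)_+\le|z_1-(\check\theta_2-\theta_2)|.$$
The second moment of the right side is at most $2$, by independence and Lee's inequality. Applying that inequality also to the first coordinate under $\theta'$,
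$$R(\hat\theta,\theta')\le r(\theta')\le1+(\rho+\sqrt2)^2\le(\rho+2)^2.$$

Let $A=\{|\hat\theta_1-\theta_1|\ge1\}$. Off $A$, $|\hat\theta_1-\theta_1'|>\rho+3$, so Markov's inequality gives $P_{\theta'}(A)\ge1/(\rho+3)$. By the Neyman–Pearson Lemma,
$$P_\theta(A)\ge\Phi\big(\Phi^{-1}(P_{\theta'}(A))-\rho-4\big).$$
The theorem follows, since $\Phi^{-1}(p)\ge-\sqrt{2\log(1/p)}$. □

Taking $T\equiv\theta$ shows that the exponent in (9) has the right order at every $\theta$ with increments at most $M$.

**Example** (*The spiking problem*). At a constant $\theta$, $r(\theta)=1+\frac12+\cdots+\frac1n$; see Soloff et al. (2019). By Theorem 2, every estimator that dominates $\tilde\theta$ has
$$E_\theta(\hat\theta_1-\theta_1)^2\ge n^{-1/2-o(1)}$$
there. In contrast, the average of the first $\lceil n^{2/3}\rceil$ observations estimates $\theta_1$ with mean squared error $O(n^{-2/3})$, uniformly over means with increments at most $1/n$. Thus domination has a vanishing cost in total risk on this class, but no dominating estimator controls the spike as well as simple grouping does.
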